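\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Iso}{\mathsf{Iso}}
\newcommand{\dH}{d^{\mathcal H}}
\newcommand{\km}{\kappa_-}
\newcommand{\Tmix}{T_{\mathrm{mix}}}
\newcommand{\eps}{\varepsilon_0}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Tr}{Tr}

\title{Regularized Dikin Walks without Logconcavity:\\ Failure of Mixed Isoperimetry and Nearly Tight Mixing Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

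\begin{document}
\maketitle

\begin{abstract}
Jiang and Chen proved that the soft-threshold Dikin walk mixes in $O((m+\kappa)n)$ steps from a warm start, for a logconcave target of condition number $\kappa$ truncated by $m$ linear constraints in $\R^n$. The terms $m$ and $\kappa$ add because of an isoperimetric inequality that mixes the Euclidean and Hilbert metrics. We determine how much of this survives when the potential only satisfies $-\rho I\preceq\nabla^2f\preceq\beta I$ with $\rho\le\beta$, and the target has Poincar\'e constant at most $1/\alpha$. Put $\kappa=\beta/\alpha$ and $\km=\rho/\alpha$. First, a target can satisfy both the Euclidean and the Hilbert inequality while the mixed one fails by a factor $\sqrt{\km}$, up to a logarithm. This is the largest possible failure. Second, the walk mixes in $O((m+\kappa+m\km)n)$ steps from a warm start. When $m\ge4n$, and $n$ and $\km$ are at least logarithmic in $m\kappa$, we match this up to logarithms for every step size and regularization. In this range the additive bound therefore persists, up to logarithms, exactly while $\rho\lesssim\alpha+\beta/m$, and the sum becomes the product $m\kappa n$ at $\rho=\beta$. Third, on one polytope with exponentially many facets and for all $\kappa\gtrsim\log^2n$, there is such a target on which every local metric $G\succeq\beta I$ with inscribed unit ellipsoids needs $\widetilde\Omega(\kappa n^2)$ steps at constant step size, even if $G$ depends on the target.
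\end{abstract}

\tableofcontents

\section{Introduction}

Posteriors with sign or order constraints, such as those of probit and isotonic regression, are smooth densities restricted to a polytope. A sampler for them faces two obstacles, the boundary of the polytope and the conditioning of the density. Jiang and Chen~\cite{JC} showed that the soft-threshold Dikin walk of~\cite{MV} pays for them separately. For a strongly logconcave target, the boundary costs $mn$ steps, the conditioning costs $\kappa n$ steps, and the mixing time is at most their sum.

The sum comes from a new isoperimetric inequality. Logconcave measures were known to satisfy one inequality in the cross-ratio distance and, under strong logconcavity, another in the Euclidean distance. Jiang and Chen proved an inequality for the maximum of the two distances. They pointed out that it is not an immediate consequence of the other two, and their proof uses logconcavity directly.

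In unconstrained sampling, logconcavity is often needed only to supply isoperimetry. Random Walk Metropolis, which is the case $m=0$ of the walk, keeps its $O(\kappa n)$ mixing time for all smooth targets that satisfy the Euclidean inequality~\cite{ALPW}. An extension of this kind under constraints would cover hierarchical and nonlinear models. This raises two questions. Do the two classical inequalities imply the mixed one? Does the bound $(m+\kappa)n$ hold under isoperimetry alone?

We answer both negatively and compute the loss. Our examples are two-level Gaussian models: draw $u$ from a wide Gaussian, and then draw $v$ from a truncated Gaussian whose mean is a sine wave in $u$. The mass lies along a valley that winds between two walls. The winding changes Euclidean lengths by only a constant factor. The Hilbert metric sees only the direction across the walls, where the marginal is well behaved. A walk, however, has to cross between the walls once for each period that it advances, so it pays the cost of the boundary again and again.

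\subsection{Problem Setup and Notations}

Let $K\subseteq\R^n$ be open and convex, let $f\in C^2(\R^n)$, and let $\Pi$ have density $\pi\propto\one_Ke^{-f}$. Polytopes $K=\{x:Ax>b\}$ may be unbounded, and $m\geq1$ is the number of rows of $A$. We write $\|\cdot\|$ for the Euclidean norm and $\ball_R$ for the centered ball of radius $R$. The letters $c,C$ denote positive universal constants that may change between occurrences.

\paragraph{Regular targets.} Let $0<\alpha\le\beta$ and $0\le\rho\le\beta$. We call $\Pi$ \emph{$(\alpha,\beta,\rho)$-regular} if
\begin{equation*}
-\rho I\preceq\nabla^2f\preceq\beta I\ \text{ on }\R^n,\qquad
\Var_\Pi g\le\frac1\alpha\,\E_\Pi\|\nabla g\|^2\ \text{ for all smooth }g .
\end{equation*}
We put $\kappa=\beta/\alpha$ and $\km=\rho/\alpha$. A distribution is \emph{$\alpha$-strongly logconcave} if its density is $e^{-\alpha\|x\|^2/2}$ times a logconcave function. The strongly logconcave targets of~\cite{JC} are $(\alpha,\beta,0)$-regular.

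\paragraph{Isoperimetry.} If the line through $x,y\in K$ meets $\partial K$ in the order $p,x,y,q$, the cross-ratio and Hilbert distances are
\[
d_K(x,y)=\frac{\|p-q\|\,\|x-y\|}{\|p-x\|\,\|q-y\|},\qquad \dH_K(x,y)=\log(1+d_K(x,y)).
\]
As in~\cite{JC}, we take limits when $p$ or $q$ is at infinity. For $\theta,\psi\ge0$, consider the pseudometric
\[
d_{\theta,\psi}(x,y)=\max\{\theta\,\dH_K(x,y),\ \psi\|x-y\|\}.
\]
Let $S^h=\{x\in K:d_{\theta,\psi}(x,S)<h\}$ and $\Pi^+_{\theta,\psi}(S)=\liminf_{h\to0^+}\Pi(S^h\setminus S)/h$. We say that $\Pi$ satisfies $\Iso(\theta,\psi)$ if
\[
\Pi^+_{\theta,\psi}(S)\ge\Pi(S)(1-\Pi(S))\qquad\text{for all Borel }S\subseteq K .
\]
This property gets stronger as $\theta$ or $\psi$ grows. Here $\Iso(0,\psi)$ is the Euclidean inequality, $\Iso(\theta,0)$ is the Hilbert inequality, and the general case is the mixed inequality.

Our hard instances have more than a Poincar\'e inequality. We call a regular target \emph{$\theta$-doubly isoperimetric} if it satisfies $\Iso(0,\sqrt\alpha)$, $\Iso(\theta,0)$, and the log-Sobolev inequality $\Ent_\Pi g^2\le\frac2\alpha\E_\Pi\|\nabla g\|^2$.

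\paragraph{Markov chains.} A distribution $\mu_0$ is $M$-warm if $\mu_0\le M\Pi$. We write $\mu_T$ for the law of the chain after $T$ steps, and $\Tmix(\epsilon;\mu_0)$ for the first $T$ with $\|\mu_T-\Pi\|_{TV}\le\epsilon$.

\subsection{Regularized Dikin Walks}

A \emph{local metric} is a measurable map $G$ from $K$ to the positive definite matrices. Its unit ellipsoid at $x$ is $E(x,G(x),1)=\{z:(z-x)^\top G(x)(z-x)\le1\}$. The Dikin walk with metric $G$ and step size $r$ stays put with probability $1/2$. Otherwise it draws
\[
z\sim p_x=\N(x,\Sigma(x)),\qquad \Sigma(x)=\frac{r^2}{n}G(x)^{-1},
\]
and moves to $z$ with probability $\min\{1,\pi(z)p_z(x)/(\pi(x)p_x(z))\}$. Proposals outside $K$ are rejected.

On a polytope, let $A_x$ be $A$ with each row divided by its slack at $x$. The regularized walks use
\begin{equation}\label{eq:weighted}
G(x)=H(x)+\lambda I,\qquad H(x)=\gamma A_x^\top W_xA_x ,
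\end{equation}
where $\gamma,\lambda>0$ and $W_x$ is a nonnegative diagonal matrix of weights.
\begin{itemize}
\item The \emph{soft-threshold metric} has $\gamma=1$ and $W_x=I$.
\item The \emph{regularized Lewis metric} uses the $\ell_q$ Lewis weights, $q\ge2$. These are the unique positive weights that equal the leverage scores of $W_x^{1/2-1/q}A_x$~\cite{LS}. This definition does not require $A$ to have full column rank. The choice in~\cite{JC} is $q=\Theta(\log m)$ and $\gamma=\sqrt n\,\mathrm{polylog}(m)$.
\end{itemize}

\subsection{Main Contributions}

First, we show that the Euclidean and Hilbert inequalities do not imply the mixed one, already in the plane. We also prove the mixed inequality that is valid under negative curvature. Only its Hilbert part weakens, by a factor $\sqrt{1+\km}$, and the example shows that this factor is optimal up to a logarithm.

Second, we find the worst-case warm-start mixing time of the soft-threshold walk on regular targets. It is $(m+\kappa+m\km)n$ up to logarithms, when $m\ge4n$ and $n,\km\gtrsim\log(m\kappa)$. One doubly isoperimetric instance gives the lower bound for all tunings $(r,\lambda)$ simultaneously. On the same instance, Lewis weights need $\widetilde\Omega((\kappa+n\km)n)$ steps.

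Third, we show that the product is not a defect of these particular metrics. The main theorem of~\cite{JC} requires $G\succeq\beta I$ and $E(x,G(x),1)\subseteq K$. On a polytope with $e^{O(n)}$ facets, these two conditions alone force $\widetilde\Omega(\kappa n^2)$ steps at constant step size, for a suitable target with any $\kappa\gtrsim\log^2n$. For logconcave targets the coefficient of $\kappa$ is $O(n)$.

\subsection{Paper Organization}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:main} states the theorems and describes the construction. Section~\ref{sec:iso} proves the isoperimetric statements, and Section~\ref{sec:proofs} proves the mixing time bounds. Section~\ref{sec:disc} lists what remains open. Two computations are in the appendix.

\section{Related Works}\label{sec:related}

\subsection{Dikin Walks for Logconcave Targets}

Kannan and Narayanan~\cite{KN} introduced the Dikin walk and proved an $O(mn)$ warm-start bound for uniform targets. Weighted barriers reduce the dependence on $m$~\cite{CDWY,KV}. For exponential targets they now give $\widetilde O(n^2)$~\cite{CK,Lu}. Mangoubi and Vishnoi~\cite{MV} added the regularizer and obtained $O((m+\beta R^2)n)$ on polytopes of radius $R$. Jiang and Chen~\cite{JC}, the work closest to ours, removed the radius by means of mixed isoperimetry. All of these results assume logconcavity. Table~\ref{tab} compares the bounds.

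\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Metric & Target & Bound & Source\\
\midrule
soft-threshold & logconcave, radius $R$ & $\le(m+\beta R^2)n$ & \cite{MV}\\
soft-threshold & strongly logconcave & $\le(m+\kappa)n$ & \cite{JC}\\
regularized Lewis & strongly logconcave & $\le(n^{3/2}+\kappa)n$ & \cite{JC}\\
soft-threshold & regular & $\le(m+\kappa+m\km)n$ & Theorem~\ref{th:upper}\\
soft-threshold, any tuning & regular & $\ge(\kappa+m\km)n$ & Theorem~\ref{th:lower}\\
regularized Lewis, any tuning & regular & $\ge(\kappa+n\km)n$ & Theorem~\ref{th:lower}\\
any inscribed $G\succeq\beta I$, $r\le1$ & regular, $\rho=\beta$ & $\ge\kappa n^2$ & Theorem~\ref{th:all}\\
\bottomrule
\end{tabular}
\caption{Worst-case mixing times from a warm start, without constants and logarithms. The lower bounds hold in the parameter ranges given in the theorems. The last one uses $m=e^{O(n)}$.}
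\label{tab}
\end{table}

\subsection{Sampling under Isoperimetry}

Without constraints, guarantees under functional or isoperimetric inequalities are known for the Langevin algorithm~\cite{VW}, the proximal sampler~\cite{CCSW} and Random Walk Metropolis~\cite{ALPW}. For mirror Langevin methods, \cite{CLGL,Jiang} assume a functional inequality in the metric of the sampler itself. Our results measure what it costs to derive such a hypothesis from a Euclidean one.

Several of our tools are borrowed. The upper bounds write the target as a mixture of Gaussian tilts and use approximate conservation of variance. This is the method of~\cite{CE,Klartag}, which~\cite{JC} applied to weakly logconcave targets. The smoothing step in Theorem~\ref{th:iso}(a) is in the spirit of Ledoux's proof of Buser's inequality~\cite{Ledoux}. Curved valleys are familiar test cases for MCMC~\cite{HST}, and we verify their functional inequalities by a two-scale argument as in~\cite{GOVW}. The bound $\min\{1,a\}\le\sqrt a$ on acceptance probabilities was used for lower bounds in~\cite{CLA}. Random halfspaces that place Gaussian mass close to the boundary appear in Nazarov's work on Gaussian perimeter~\cite{Nazarov}. To our knowledge, the separation of mixed isoperimetry from its two components and the resulting lower bounds are new.

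\section{Main Results}\label{sec:main}

\subsection{Properties of Local Metrics}

We recall two results of~\cite{JC}. The second one needs their hypotheses on the metric, which we collect under one name.

\begin{definition}
A $C^2$ local metric $G=H+\lambda I$, $H\succeq0$, is \emph{$(\beta',C_K,C_E)$-admissible}, where $C_K\ge1$ and $C_E\ge\beta'$, if the following hold for all $x,y\in K$ and $h\in\R^n$.
\begin{itemize}
\item $\|G^{-1/2}\,\mathcal DG[h]\,G^{-1/2}\|_F\le2\|h\|_G$ and $\Tr(G^{-1}\mathcal D^2G[h,h])\ge-\|h\|_G^2$ at $x$.
\item For each $\epsilon>0$ there is $r_\epsilon>0$, independent of $x$, such that for $r\le r_\epsilon$ and $z\sim p_x$ we have $\bigl|\|z-x\|^2_{G(z)}-\|z-x\|^2_{G(x)}\bigr|\le2\epsilon r^2/n$ with probability at least $1-\epsilon$.
\item $G(x)\succeq\beta'I$ and $E(x,G(x),1)\subseteq K$.
\item $\min\{\|x-y\|^2_{G(x)},\|x-y\|^2_{G(y)}\}\le C_Kd_K(x,y)^2+C_E\|x-y\|^2$.
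\end{itemize}
\end{definition}

\begin{fact}[{\cite[Lemma 3]{JC}}]\label{fact:iso}
An $\alpha'$-strongly logconcave distribution on $K$ satisfies $\Iso(1,\sqrt{\alpha'}\log2)$.
\end{fact}

The original statement is $\Pi(S_3)\ge d'(S_1,S_2)\Pi(S_1)\Pi(S_2)$ for every partition of $K$ into three sets, with $d'=\max\{d_K,\sqrt{\alpha'}\log2\,\|\cdot\|\}$. Fact~\ref{fact:iso} follows from $\dH_K\le d_K$, by taking $S_1=S$ and $S_2=K\setminus S^h$ and letting $h\to0$.

\begin{fact}[{\cite[proofs of Theorem 1 and Corollary 1]{JC}}]\label{fact:gap}
Let $G$ be $(\beta',C_K,C_E)$-admissible. There is a step size $r$, depending only on $(r_\epsilon)$, such that for every $f$ with $\alpha'I\preceq\nabla^2f\preceq\beta'I$ the walk has conductance at least $cr/\sqrt{n(C_K+C_E/\alpha')}$. The soft-threshold metric with $\lambda=\beta'$ is $(\beta',m,\beta')$-admissible, and its $r$ is a universal constant.
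\end{fact}

\subsection{Mixed Isoperimetry under Negative Curvature}

\begin{theorem}\label{th:iso}
\begin{enumerate}
\item[(a)] If $\nabla^2f\succeq-\rho I$ and $\Pi$ satisfies $\Iso(0,\sqrt\alpha)$, then $\Pi$ satisfies
\[
\Iso\Bigl(\frac{1}{30\sqrt{1+\km}},\ \frac{\sqrt\alpha}{50}\Bigr).
\]
\item[(b)] For every $\km\ge C$ there is an $(\alpha,\rho,\rho)$-regular target on a strip in $\R^2$, with $\rho/\alpha=\km$, that is $c$-doubly isoperimetric and has the following property. If it satisfies $\Iso(\theta,\psi)$ with $\psi\ge\sqrt\alpha/\km$, then
\[
\theta\le C\sqrt{\frac{\log\km}{\km}} .
\]
\end{enumerate}
\end{theorem}

Thus $\Iso(c,0)$ and $\Iso(0,\sqrt\alpha)$ together do not imply $\Iso(c',c'\sqrt\alpha)$ for any universal $c'>0$. Adding the Hilbert inequality as a hypothesis in part (a) could improve its conclusion by at most a factor of order $\sqrt{\log\km}$.

\subsection{Mixing Time of the Regularized Walks}

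\begin{theorem}\label{th:upper}
Let $\Pi$ be $(\alpha,\beta,\rho)$-regular, let $G$ be $(4\beta,C_K,C_E)$-admissible, and let $r$ be the step size of Fact~\ref{fact:gap}. For every $M$-warm $\mu_0$ and $\epsilon\in(0,1/2)$,
\[
\Tmix(\epsilon;\mu_0)\le\frac C{r^2}\Bigl(C_K(1+\km)+\frac{C_E}\alpha\Bigr)n\log\frac{\sqrt M}\epsilon .
\]
In particular, the soft-threshold walk with $\lambda=4\beta$ mixes in $C(m+\kappa+m\km)\,n\log(\sqrt M/\epsilon)$ steps.
\end{theorem}

At $\rho=0$ this is the bound of~\cite{JC}. The next theorem shows that the new term $m\km n$ is necessary.

\begin{theorem}\label{th:lower}
Put $\ell=\log(m\kappa)$, and suppose that $m\ge4n$, $n\ge C\ell$ and $C\ell\le\km\le\kappa$. There are a polytope in $\R^n$ with $m$ irredundant constraints, a regular target on it with parameters $\kappa,\km$ that is $(c/\ell)$-doubly isoperimetric, and a $7$-warm $\mu_0$, such that $T=\Tmix(1/4;\mu_0)$ satisfies the following bounds.
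\begin{enumerate}
\item[(a)] For the soft-threshold metric and all $r,\lambda>0$,
\[
T\ge c\,(\kappa+m\km)\,n/\ell^2 .
\]
\item[(b)] For the regularized Lewis metric and all $q\ge2$ and $\gamma,r,\lambda>0$, we have $T\ge c(\kappa+n\km)n/\ell^2$. If $\gamma\ge\sqrt n$, $r\le1$ and $\lambda\ge\beta$, as in~\cite{JC}, then $T\ge c(\kappa+n^{3/2}\km)n/\ell$.
\item[(c)] For arbitrary measurable weights in~\eqref{eq:weighted} with $E(x,H(x),1)\subseteq K$ for all $x$, and for all $r\le1$ and $\lambda\ge\beta$, we have $T\ge c(\kappa+n\km)n/\ell$.
\end{enumerate}
\end{theorem}

Together, the two theorems locate the amount of negative curvature that the additive bound tolerates.

\begin{corollary}\label{cor}
Let $F=\rho/(\alpha+\beta/m)$. From a $7$-warm start, the soft-threshold walk of Theorem~\ref{th:upper} reaches distance $1/4$ from any regular target in $C(1+F)(m+\kappa)n$ steps. If $m\ge4n$ and $n,F\ge C\ell$, then on some regular target it needs $cF(m+\kappa)n/\ell^2$ steps under every tuning.
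\end{corollary}

Indeed, $m\km=F(m+\kappa)$ and $\km\ge F$. For example, when $\kappa=m$, negative curvature as small as $\beta/\sqrt m$ already slows the walk by a factor of nearly $\sqrt m$.

\subsection{A Lower Bound for All Inscribed Metrics}

The metrics in Theorem~\ref{th:lower} are built from the rows of $A$. The last theorem makes no such assumption, and it requires no smoothness of $G$.

\begin{theorem}\label{th:all}
For every $n\ge C$ there is a polytope $K\subseteq\R^n$ with at most $e^{Cn}$ constraints for which the following holds. For every $\kappa\ge C\log^2n$ there is an $(\alpha,\beta,\beta)$-regular target on $K$, with $\beta/\alpha=\kappa$, that is $(c/\log n)$-doubly isoperimetric and is hard in the following sense. For every local metric with
\[
G(x)\succeq\beta I\quad\text{and}\quad E(x,G(x),1)\subseteq K\qquad\text{for all }x\in K,
\]
and every $r\le\sqrt n$, some $7$-warm $\mu_0$ has
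\[
\Tmix(1/4;\mu_0)\ge\frac{c\,\kappa n^2}{r^2\log^3n}.
\]
\end{theorem}

The polytope does not depend on $\kappa$. On it, strongly logconcave targets mix in $O(\kappa n)$ steps once $\kappa\ge m$, by~\cite{JC}. So, at constant step size, no admissible metric gives a bound of the form $C(K)+O(\kappa n)$ for regular targets, however large $C(K)$ is allowed to be. The coefficient of $\kappa$ must grow by a factor of order at least $n/\log^3n$.

\subsection{Main Lemmas and Proof Outline}

All the examples come from one construction.

\begin{definition}[Winding target]\label{def:wind}
Fix $B\ge4$, $L\ge30B$, $\beta\ge10$ and $k\le n/2$. Write $x=(u,w)\in\R^k\times\R^{n-k}$, and let $v=(w_1,\dots,w_k)$. Let $D\subseteq\R^{n-k}$ be a nonempty open convex set on which $|v_i|<2B$ for all $i$. Let $V(w)=\frac12\sum_jb_jw_j^2$, with $b_j=1$ for $j\le k$ and $b_j\in[1,\beta]$ otherwise. For $\eta\in\R^k$ put
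\[
\nu_\eta(dw)=\frac1{Z(\eta)}\one_D(w)\,e^{-V(w)+\langle\eta,v\rangle}dw .
\]
The \emph{winding target} on $K=\R^k\times D$ is the law $\Pi$ of $(u,w)$, where
\[
u\sim\N(0,L^2I_k),\qquad w\mid u\sim\nu_{\eta(u)},\qquad\eta_i(u)=B\sin(u_i/B).
\]
\end{definition}

\begin{lemma}\label{lem:reg}
A winding target is $(\alpha,\beta,10)$-regular with $\alpha=1/(4L^2)$, and it is $1/(3B^2)$-doubly isoperimetric. In particular $\km=40L^2$ and $\kappa=4\beta L^2$.
\end{lemma}

In our examples $v_i$ follows $\eta_i(u)$. Hence the off-valley set
\[
\cO_i=\{\eta_i(u)\ge B/2,\ v_i<B/4\}\cup\{\eta_i(u)\le-B/2,\ v_i>-B/4\}
\]
has very small mass. The key observation is that $u_i$ is close to a function that, outside this set, changes only when $v_i$ does.

\begin{lemma}\label{lem:g}
There is a Lipschitz function $g_i(u_i,v_i)$ with
\[
|g_i-u_i|\le2\pi B,\qquad|\partial_{u_i}g_i|\le6,\qquad|\partial_{v_i}g_i|\le8\pi ,
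\]
such that $g_i(u_i+h,v_i)=g_i(u_i,v_i)$ whenever $x\notin\cO_i$ and $|h|\le B/2$.
\end{lemma}

Progress over the long distance $L$ is therefore limited by the step length in the short direction $v_i$.

\begin{lemma}\label{lem:slow}
Consider any Dikin walk on a winding target with $\Sigma(x)_{u_iu_i}\le s^2\le1$ for all $x$. The distribution $\mu_0=\Pi(\cdot\mid u_i>L)$ is $7$-warm, and
\[
\Tmix(1/4;\mu_0)\ge cL^2\max\Bigl\{\frac1{s^2},\ \frac{1}{\E_\Pi\Sigma_{v_iv_i}+s^2\bigl(\Pi(\cO_i)+e^{-B^2/16}\bigr)}\Bigr\}.
\]
\end{lemma}

It remains to choose $D$ so that $\Sigma_{v_iv_i}$ is small. For Theorem~\ref{th:lower} we take $k=1$ and place many facets almost orthogonal to $v$. Auxiliary coordinates cause rejection if the walk tries to compensate with a larger step. For Theorem~\ref{th:all} we take $k$ of order $n/\log n$ and a random polytope close to a ball. At a typical point of it, every inscribed ellipsoid is narrow in most of the $k$ directions.

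\section{Separating Mixed Isoperimetry from Its Components}\label{sec:iso}

We use two general remarks. First, let $\Pi=\E\,\Pi_Y$ be a mixture whose components satisfy $\Iso(\theta,\psi)$. Fatou's lemma gives
\begin{equation}\label{eq:mix}
\Pi^+_{\theta,\psi}(S)\ge\E\bigl[\Pi_Y(S)(1-\Pi_Y(S))\bigr].
\end{equation}
Since $\Pi^+_{a\theta,a\psi}=\Pi^+_{\theta,\psi}/a$, the mixture satisfies $\Iso(a\theta,a\psi)$ as soon as the right side is always at least $a\,\Pi(S)(1-\Pi(S))$.

Second, let $\psi>0$ and let $|\nabla g|_{\theta,\psi}(x)=\limsup_{y\to x}|g(x)-g(y)|/d_{\theta,\psi}(x,y)$. For Lipschitz $g$, the co-area inequality of~\cite{BH} states that $\E_\Pi|\nabla g|_{\theta,\psi}\ge\int\Pi^+_{\theta,\psi}(\{g>t\})\,dt$. Hence $\Iso(\theta,\psi)$ implies
\begin{equation}\label{eq:coarea}
\min_{a\in\R}\E_\Pi|g-a|\le2\,\E_\Pi|\nabla g|_{\theta,\psi}.
\end{equation}

\subsection{The Inequality under Negative Curvature}\label{sec:pos}

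Put $\tau=\alpha+2\rho$. Let $X\sim\Pi$, let $Y\mid X\sim\N(X,\tau^{-1}I)$, and let $\Pi_y$ be the law of $X$ given $Y=y$. Its potential is $f(x)+\frac\tau2\|x-y\|^2$. Therefore $\Pi_y$ is $(\alpha+\rho)$-strongly logconcave, and $\alpha+\rho\ge\tau/2$.

\begin{proof}[Proof of Theorem~\ref{th:iso}(a)]
Fix $S$, and put $Q=\E[\Pi_Y(S)(1-\Pi_Y(S))]$ and $\phi(x)=\E[\Pi_Y(S)\mid X=x]$. Then $\E_\Pi|\phi-\one_S|=2Q$. The function $\phi$ is $(\sqrt\tau/2)$-Lipschitz, by the total variation bound for two shifted Gaussians.

Let $g=\min\{1,\max\{0,3\phi-1\}\}$. Then $|g-\one_S|\le\frac32|\phi-\one_S|$. Moreover $g$ is locally constant outside $\{\frac13\le\phi\le\frac23\}$, a set of mass at most $6Q$. Applying~\eqref{eq:coarea} with $(\theta,\psi)=(0,\sqrt\alpha)$ gives
\[
\Pi(S)(1-\Pi(S))\le\min_a\E_\Pi|\one_S-a|\le3Q+\frac2{\sqrt\alpha}\cdot\frac{3\sqrt\tau}2\cdot6Q\le21\sqrt{\tau/\alpha}\;Q .
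\]
Each $\Pi_y$ satisfies $\Iso(1,\sqrt{\tau/2}\log2)$ by Fact~\ref{fact:iso}. The claim follows from~\eqref{eq:mix} with $a=\sqrt{\alpha/\tau}/21$.
\end{proof}

\subsection{Isoperimetry of Winding Targets}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
\emph{Hessian bounds.} Choose a $C^2$ function $\chi$ with $\chi(t)=t$ on $[-2B,2B]$, and with $|\chi|\le3B$, $|\chi'|\le1$ and $|\chi''|\le2/B$ on $\R$. On $K$, the density of $\Pi$ is proportional to $e^{-f}$, where
\[
f(u,w)=\frac{\|u\|^2}{2L^2}+V(w)-\sum_i\eta_i(u)\chi(v_i)+\log Z(\eta(u)).
\]
The second derivative of $f$ in the direction $(\xi,h)$ is
\begin{align*}
&\frac{\|\xi\|^2}{L^2}+\sum_jb_jh_j^2+\Var_{\nu_\eta}\Bigl(\sum_i\eta_i'\xi_iv_i\Bigr)\\
&\qquad+\sum_{i\le k}\Bigl[\eta_i''\bigl(\E_{\nu_\eta}v_i-\chi(v_i)\bigr)\xi_i^2-2\eta_i'\chi'(v_i)\xi_ih_i-\eta_i\chi''(v_i)h_i^2\Bigr].
\end{align*}
We have $|\eta_i|\le B$, $|\eta_i'|\le1$ and $|\eta_i''|\le1/B$. The measure $\nu_\eta$ is $1$-strongly logconcave, so its covariance is at most $I$, and the variance term lies in $[0,\|\xi\|^2]$. Each bracket has absolute value at most $6\xi_i^2+3h_i^2$. Hence $-10I\preceq\nabla^2f\preceq\beta I$.

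\emph{Euclidean inequalities.} By Caffarelli's theorem~\cite{Caf}, $\nu=\nu_\eta$ is the image of the standard Gaussian under a $1$-Lipschitz map. It therefore inherits three Gaussian inequalities, for smooth $g$ and unit vectors $e$:
\[
\E_\nu|g-\E_\nu g|\le\sqrt{\tfrac\pi2}\,\E_\nu\|\nabla g\|,\qquad
\Ent_\nu g^2\le2\E_\nu\|\nabla g\|^2,\qquad
|\Cov_\nu(g,\langle e,w\rangle)|\le\E_\nu\|\nabla g\| .
\]
The last one comes from the identity $\Cov(F_1(\zeta),F_2(\zeta))=\int_0^1\E\langle\nabla F_1(\zeta),\nabla F_2(\zeta_t)\rangle dt$, in which $\zeta,\zeta_t$ are standard Gaussian vectors with correlation $t$.

Write $\bar g(u)=\E[g\mid u]$. Since $\partial_i\bar g=\E[\partial_{u_i}g\mid u]+\eta_i'\Cov(g,v_i\mid u)$, we get
\begin{equation}\label{eq:twoscale}
\|\nabla\bar g\|\le\E\bigl[\|\nabla_ug\|+\|\nabla_wg\|\bigm|u\bigr]\le\sqrt2\,\E\bigl[\|\nabla g\|\bigm|u\bigr].
\end{equation}
Apply the first inequality to $w$ given $u$, and then to $u$. This gives
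\[
\E_\Pi|g-\E_\Pi g|\le\sqrt{\pi/2}\,(1+\sqrt2L)\,\E_\Pi\|\nabla g\|\le4L\,\E_\Pi\|\nabla g\| .
\]
Approximating indicators by Lipschitz functions yields $\Iso(0,1/(2L))$.

Next, \eqref{eq:twoscale} applied to $g^2$ and Cauchy--Schwarz give $\|\nabla(\overline{g^2})^{1/2}\|^2\le2\E[\|\nabla g\|^2\mid u]$. By the chain rule for entropy,
\[
\Ent_\Pi g^2\le2(1+2L^2)\,\E_\Pi\|\nabla g\|^2\le\tfrac2\alpha\,\E_\Pi\|\nabla g\|^2 .
\]
This also implies the Poincar\'e inequality with constant $1/\alpha$.

\emph{Hilbert inequality.} On $K=\R^k\times D$ we have $\dH_K((u,w),(u',w'))=\dH_D(w,w')$. So for the pseudometric $d_{1,0}$, the set $\bigcap_hS^h$ is a cylinder $\R^k\times U$ with the same neighborhoods as $S$. If this cylinder has more mass than $S$, then $\Pi^+_{1,0}(S)=\infty$. It is thus enough to prove the inequality for sets $U\subseteq D$ under the marginal $\bar\Pi$ of $w$.

This marginal is the mixture of $\nu_{B\sin\phi}$ over the angles $\phi_i=u_i/B\bmod2\pi$. The angles are independent. By their Fourier series, each has a density between
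\begin{equation}\label{eq:wrap}
\frac{1}{2\pi}\bigl(1-3e^{-L^2/(2B^2)}\bigr)\quad\text{and}\quad\frac{1}{2\pi}\bigl(1+3e^{-L^2/(2B^2)}\bigr).
\end{equation}
By bounded perturbation and tensorization, $\phi$ has Poincar\'e constant at most $2$ on the torus. The function $\Phi(\phi)=\nu_{B\sin\phi}(U)$ has $\partial_i\Phi=B\cos\phi_i\,\Cov(\one_U,v_i\mid\phi)$, so $\|\nabla\Phi\|^2\le B^2\Phi(1-\Phi)$. Therefore
\[
\bar\Pi(U)(1-\bar\Pi(U))=\E[\Phi(1-\Phi)]+\Var\Phi\le3B^2\,\E[\Phi(1-\Phi)].
\]
Each $\nu_\eta$ satisfies $\Iso(1,0)$ on $D$ by Fact~\ref{fact:iso}. Now~\eqref{eq:mix} gives $\Iso(1/(3B^2),0)$.
\end{proof}

\subsection{Failure of the Mixed Inequality}

\begin{proof}[Proof of Lemma~\ref{lem:g}]
We drop the index $i$. Define two staircases
\[
S_\pm(\phi)=6\int_0^\phi\one\{\pm\sin t\ge\sqrt3/2\}\,dt .
\]
Each increases by $2\pi$ over a period, so $|S_\pm(\phi)-\phi|\le2\pi$. Let $\omega(v)$ equal $0$ for $v\le-B/4$ and $1$ for $v\ge B/4$, and be linear in between. Put
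\[
g(u,v)=B\bigl[(1-\omega(v))\,S_+(u/B)+\omega(v)\,S_-(u/B)\bigr].
\]
The three bounds are immediate.

The derivative $\partial_ug$ can be nonzero at $(u',v)$ only if $\sin(u'/B)\ge\sqrt3/2$ and $v<B/4$, or if $\sin(u'/B)\le-\sqrt3/2$ and $v>-B/4$. Suppose that $|u'-u|\le B/2$, so that the two angles differ by less than $\pi/6$. Then $\sin(u/B)\ge1/2$ in the first case and $\sin(u/B)\le-1/2$ in the second. In both cases $x\in\cO$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:iso}(b)]
Take the winding target with $n=2$, $k=1$, $D=(-2B,2B)$, $\beta=10$, $L^2=\km/40$ and $B^2=100\log\km$. Given $u$, the variable $v$ is $\N(\eta,1)$ conditioned on an event of probability at least $1/2$. Hence $\Pi(\cO)\le2e^{-B^2/32}\le\km^{-2}$.

We first improve the Hilbert constant of Lemma~\ref{lem:reg} to a universal one. Let $\bar\pi$ and $\bar F$ be the density and distribution function of $v$. If $|v|\le B$, then $|\eta-v|\le1$ with probability at least $c/B$ by~\eqref{eq:wrap}, so $\bar\pi(v)\ge c/B$. On $[B,2B)$ every conditional density is decreasing, so $1-\bar F(v)\le(2B-v)\bar\pi(v)$ there. By symmetry,
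\[
(2B-|v|)\,\bar\pi(v)\ge c\min\{\bar F(v),1-\bar F(v)\}\qquad\text{on }D .
\]
The Hilbert metric of $D$ is the usual distance in the coordinate $\zeta=\log\frac{2B+v}{2B-v}$, and
\[
\frac1B\le\frac{d\zeta}{dv}\le\frac2{2B-|v|}.
\]
So the density of $\zeta$ is at least $c\min\{\bar F,1-\bar F\}$. On the line, the Cheeger constant equals the essential infimum of the ratio of these two quantities~\cite[Theorem 1.3]{BH}. This proves $\Iso(c,0)$.

Now suppose that $\Iso(\theta,\psi)$ holds with $\theta>0$ and $\psi\ge\sqrt\alpha/\km\ge\km^{-2}$. We have $d_{\theta,\psi}\ge\theta|v-v'|/B$ and $d_{\theta,\psi}\ge\psi|u-u'|$. The function of Lemma~\ref{lem:g} therefore satisfies
\[
|\nabla g|_{\theta,\psi}\le\frac{8\pi B}\theta+\frac6\psi\one_{\cO}\qquad\text{almost everywhere.}
\]
For every $a$ we also have $\E|g-a|\ge\E|u|-2\pi B\ge L/2$. So~\eqref{eq:coarea} gives $L/2\le16\pi B/\theta+12$. Since $L\ge48$, we conclude that $\theta\le64\pi B/L$.
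\end{proof}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{The Upper Bound}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Use $\tau$, $Y$ and $\Pi_y$ from Section~\ref{sec:pos}. The potential of $\Pi_y$ has Hessian between $(\alpha+\rho)I$ and $4\beta I$. The Dirichlet form of the walk with target $\Pi$ is
\[
\mathcal E_\Pi(g)=\frac14\iint_{K\times K}\min\{\pi(x)p_x(z),\ \pi(z)p_z(x)\}\,(g(x)-g(z))^2\,dx\,dz .
\]
We keep the same proposals for every $\Pi_y$. The form is then concave in the target, so $\E\,\mathcal E_{\Pi_Y}(g)\le\mathcal E_\Pi(g)$. The spectral gap is at least half the squared conductance~\cite{LawSok}. So Fact~\ref{fact:gap} gives, for bounded $g$,
\begin{equation}\label{eq:local}
\E\Var_{\Pi_Y}g\le\frac{Cn}{r^2}\Bigl(C_K+\frac{C_E}{\alpha+\rho}\Bigr)\mathcal E_\Pi(g).
\end{equation}

Let $\bar g(y)=\E_{\Pi_y}g$. Then $\nabla\bar g(y)=\tau\Cov_{\Pi_y}(g,x)$. The covariance of $\Pi_y$ is at most $(2/\tau)I$, so $\|\nabla\bar g(y)\|^2\le2\tau\Var_{\Pi_y}g$. Poincar\'e constants are subadditive under convolution, so that of $Y$ is at most $1/\alpha+1/\tau$. Hence
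\[
\Var_\Pi g=\E\Var_{\Pi_Y}g+\Var\bar g(Y)\le\Bigl(3+\frac{2\tau}\alpha\Bigr)\E\Var_{\Pi_Y}g\le5(1+\km)\,\E\Var_{\Pi_Y}g .
\]
Combine this with~\eqref{eq:local} and the identity $(1+\km)/(\alpha+\rho)=1/\alpha$. We find that the inverse spectral gap is at most $Cr^{-2}n(C_K(1+\km)+C_E/\alpha)$. The chain is lazy and reversible, so $\|\mu_T-\Pi\|_{TV}\le\sqrt M(1-\mathrm{gap})^T$.
\end{proof}

\subsection{From the Winding Function to Slow Mixing}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
We drop the index $i$. The warmness follows from $\Pi(u>L)>1/7$. Let $(X_t)$ be the stationary chain. By reversibility and the inequality $1-a^T\le T(1-a)$ on $[-1,1]$, every $\varphi\in L^2(\Pi)$ satisfies
\[
\E(\varphi(X_T)-\varphi(X_0))^2\le T\,\Delta(\varphi),\qquad\Delta(\varphi):=\E(\varphi(X_1)-\varphi(X_0))^2 .
\]
Suppose that $|\varphi-u|\le2\pi B$. Passing from $\{u>L\}$ to $\{u\le0\}$ then changes $\varphi$ by at least $L-4\pi B\ge L/2$. Since $\Pi(u\le0)=1/2$, at $T=\Tmix(1/4;\mu_0)$ we have
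\[
\frac14\le\mu_T(u\le0)\le7\cdot\frac{4T\Delta(\varphi)}{L^2}.
\]

For $\varphi=u$ we have $\Delta(\varphi)\le s^2$. For $\varphi=g$, consider a proposal $x+h$ and change $u$ first and $v$ second. Lemma~\ref{lem:g} gives
\[
|g(x+h)-g(x)|\le8\pi|h_v|+6|h_u|\bigl(\one_{\cO}(x)+\one\{|h_u|>B/2\}\bigr).
\]
As $s\le1$, we have $\E[h_u^2\one\{|h_u|>B/2\}]\le Cs^2e^{-B^2/16}$. Rejection only decreases $\Delta$. Thus $\Delta(g)\le C\,\E_\Pi\Sigma_{vv}+Cs^2(\Pi(\cO)+e^{-B^2/16})$.
\end{proof}

\subsection{Lower Bounds for the Regularized Walks}

The following lemma rules out large steps. It is proved in Appendix~\ref{app:rej}.

\begin{lemma}\label{lem:rej}
Suppose that the target and the proposal kernel are both products over the same blocks of coordinates. Let $J$ be a set of one-dimensional blocks, with proposals $\N(x_j,\sigma_j(x_j)^2)$. Then the stationary chain moves in a given step with probability at most
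\[
\exp\Bigl(-\sum_{j\in J}\frac{(\E_\Pi\sigma_j^2)^2}{8\,\E_\Pi[x_j^2\sigma_j^2]+6\,\E_\Pi\sigma_j^4}\Bigr).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
\emph{The instance.} Put
\[
k=1,\quad L^2=\frac{\km}{40},\quad\beta=\frac{10\kappa}{\km},\quad B^2=200\ell,\quad\eps=e^{-3\ell},\quad n_0=\lfloor n/4\rfloor .
\]
Write $w=(v,y,t,z)$ with $y,t\in\R^{n_0}$. The block $z$ holds the remaining coordinates, of which there are at least $n_0$. Let $V=\frac12(v^2+\|y\|^2+\|t\|^2+\beta\|z\|^2)$. The set $D$ is given by the $2n_0$ constraints $|t_j|<\eps$ and by $m_0=m-2n_0$ \emph{wall constraints}
\[
\varsigma_iv+\eps\langle e_i,y\rangle<2B .
\]
Here the $(\varsigma_i,e_i)$ are distinct pairs of a sign and a unit vector. They include all $4n_0$ pairs in which $\pm e_i$ is a coordinate vector, and the other $e_i$ lie in the plane of the first two coordinates.

The walls imply $|v|+\eps\|y\|_\infty<2B$. So Definition~\ref{def:wind} applies, and every wall has slack at most $6B$ on $K$. At the point $(v,y)=(\varsigma_iB,Be_i/\eps)$, wall $i$ is tight and all other walls hold strictly. Hence no constraint is redundant. Lemma~\ref{lem:reg} gives the claimed properties of the target.

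Given $u$, the pair $(v,y)$ is $\N((\eta,0),I)$ conditioned on a set that contains $\{|v-\eta|<B/2,\ \eps\|y\|<B/2\}$. This set has probability at least $1/2$, so
\begin{equation}\label{eq:off}
\Pi(\cO)+e^{-B^2/16}\le3e^{-B^2/32}\le3e^{-6\ell}.
\end{equation}
Let $\mu_0=\Pi(\cdot\mid u>L)$.

\emph{The step across the walls.} For a metric of the form~\eqref{eq:weighted}, write
\[
\Sigma(x)^{-1}=\delta^{-2}A_x^\top W_xA_x+s^{-2}I,\qquad\delta^2=\frac{r^2}{\gamma n},\quad s^2=\frac{r^2}{\lambda n}.
\]
Then $\Sigma_{uu}\le s^2$. Suppose that the walls have total weight at least $N$ at every point. For each wall and each vector $h$,
\[
h_v^2\le2(\varsigma_ih_v+\eps\langle e_i,h_y\rangle)^2+2\eps^2\|h\|^2\le72B^2(A_xh)_i^2+2\eps^2\|h\|^2 .
\]
Averaging over the walls with their weights gives
\[
h_v^2\le\max\{72B^2\delta^2/N,\ 2\eps^2s^2\}\;h^\top\Sigma^{-1}h .
\]
So $\Sigma_{vv}$ is at most this maximum. When $s\le1$, Lemma~\ref{lem:slow} and~\eqref{eq:off} yield
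\begin{equation}\label{eq:key}
T\ge c\max\Bigl\{\frac{\kappa}{\beta s^2},\ \frac{\km}{\ell\delta^2/N+e^{-6\ell}}\Bigr\}.
\end{equation}

For the soft-threshold metric we can take $N=m_0\ge m/2$. The matrix $A$ is block diagonal, with one block for the walls and one for each $t_j$. By uniqueness, Lewis weights are computed separately in each block, and in each block they sum to its rank. So for Lewis weights we can take $N=n_0+1\ge n/4$.

\emph{Part (c) and the second claim of (b).} In (c), let $H_0$ be the $(v,y)$ block of $H$, and absorb $\gamma$ into the weights. The walls bound the pair $(v,y)$. So the inclusion of the ellipsoid implies that $H_0$ is invertible, and that $a^\top H_0^{-1}a\le1$ for each wall row $a$ of $A_x$. Hence
\[
n_0+1=\Tr(H_0^{-1}H_0)\le\sum_{\text{walls }i}(W_x)_{ii},
\]
and again we can take $N\ge n/4$. In both claims $\beta s^2\le1/n$. We have $\delta^2\le1/n$ in (c) and $\delta^2\le n^{-3/2}$ in (b). Substituting into~\eqref{eq:key} proves both.

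\emph{All tunings.} Consider soft-threshold or Lewis weights. We show that $T\ge c(\kappa+N\km)n/\ell^2$, noting that $(\kappa+N\km)n\le e^{3\ell}$. Let $C_1$ be a large universal constant. By hypothesis we may assume $n\ge C_1\ell$.

If $s\le\eps$, then Lemma~\ref{lem:slow} gives $T\ge ce^{6\ell}$. If $\max\{\delta^2,\beta s^2\}\le C_1\ell/n$, then~\eqref{eq:key} gives the claim. There remains the case
\[
s>\eps,\qquad\max\{\delta^2,\beta s^2\}>C_1\ell/n .
\]
The target and the proposals factor over $(u,v,y)$, the $t_j$ and the $z_j$, so Lemma~\ref{lem:rej} applies. Each $z_j$ has $\sigma_j=s$ and $\E z_j^2=1/\beta$. Its term in the lemma is at least $\min\{1,\beta s^2\}/14$.

The two constraints on $t_j$ have total weight between $1$ and $2$. Put $\bar\sigma=\min\{\delta\eps,s\}$. Then $\sigma_j\le2\bar\sigma$ everywhere, and $\sigma_j\ge\bar\sigma/3$ on $\{|t_j|\le\eps/2\}$, which has mass at least $1/2$. So the term of $t_j$ is at least $c\min\{1,\bar\sigma^2/\eps^2\}=c\min\{1,\delta^2\}$.

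There are at least $n_0$ coordinates of each kind. For $C_1$ large, the stationary chain therefore moves with probability at most $e^{-4\ell}$ per step. The chain started from $\mu_0$ has to move in order to reach $\{u\le0\}$, so $1/4\le7Te^{-4\ell}$. This proves (a) and the first claim of (b).
\end{proof}

\subsection{Lower Bound for All Inscribed Metrics}

Let $d$ be large, and put $R=\sqrt{0.8\,d}$ and $R'=(1-90\log d/d)R$. We need a polytope that contains most of $\ball_{R'}$, while every point near the sphere of radius $R$ is close to facets whose normals are well spread.

\begin{lemma}\label{lem:rough}
Let $\Lambda$ be a probability measure on $\ball_{R'}\subseteq\R^d$. There is an open polytope $P\subseteq\ball_R$ that contains the origin, has at most $e^{Cd}$ constraints, and satisfies $\Lambda(P^c)\le8d^{-7}$. Moreover, for all $w\in P$ and $Q\succeq0$,
\begin{equation}\label{eq:trace}
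w+Q^{1/2}\ball_1\subseteq P\quad\Longrightarrow\quad\Tr Q\le2d\,(R-\|w\|)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $a$ be uniform on the unit sphere. For a unit vector $e$, the variable $\langle a,e\rangle$ has density proportional to $(1-t^2)^{(d-3)/2}$. Thus $p=\Prob(\langle a,e\rangle\ge1/2)$ satisfies $p\ge e^{-Cd}$, and
\begin{equation}\label{eq:cap}
\Prob(\langle a,e\rangle\ge1/2+t)\le p\,e^{-dt/3}\qquad(t\ge0).
\end{equation}
Draw $m_0=\lceil d^3/p\rceil$ independent copies $a_j$ of $a$, and define
\[
P=\{w:\langle a_j,w\rangle<(\tfrac12-\tfrac1d)R\ \text{ for all }j\}.
\]
We have $(\frac12-\frac1d)R/R'\ge\frac12+30\log d/d$. By~\eqref{eq:cap}, a fixed point of $\ball_{R'}$ lies outside $P$ with probability at most $m_0p\,d^{-10}\le2d^{-7}$. By Markov's inequality, $\Lambda(P^c)\le8d^{-7}$ with probability at least $3/4$.

For a unit vector $e$, let $J(e)=\{j:\langle a_j,e\rangle\ge1/2\}$. By~\eqref{eq:cap}, the conditional mean of $\langle a,e\rangle^2$ on the cap lies in $[1/4,1/2]$. Rotational symmetry about $e$ then gives $\E[aa^\top\mid\langle a,e\rangle\ge1/2]\succeq I/(2d)$.

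We use the matrix Chernoff bound~\cite{Tropp}. It states that if a sum of independent matrices between $0$ and $I$ has mean at least $\mu I$, then the sum is at least $\mu I/2$ except with probability $de^{-\mu/8}$. Together with the scalar Chernoff bound, it gives
\[
\sum_{j\in J(e)}a_ja_j^\top\succeq\frac{m_0p}{4d}I\qquad\text{and}\qquad|J(e)|\le2m_0p ,
\]
except with probability $2de^{-d^2/16}$. Take a union bound over a $(1/d)$-net of the sphere with at most $(3d)^d$ points. We may then fix the $a_j$ so that $\Lambda(P^c)\le8d^{-7}$ and, at every net point $e$, the set $J(e)$ is nonempty and
\begin{equation}\label{eq:spread}
\frac1{|J(e)|}\sum_{j\in J(e)}a_ja_j^\top\succeq\frac I{8d}.
\end{equation}

Let $w\in P$, and let $e$ be a net point within $1/d$ of $w/\|w\|$, or any net point if $w=0$. For $j\in J(e)$ we have $\langle a_j,w\rangle\ge(\frac12-\frac1d)\|w\|$. So $\|w\|<R$, and the slack of constraint $j$ at $w$ is at most $(R-\|w\|)/2$. The inclusion in~\eqref{eq:trace} then gives $a_j^\top Qa_j\le(R-\|w\|)^2/4$. Averaging over $J(e)$ and using~\eqref{eq:spread} proves~\eqref{eq:trace}.
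\end{proof}

We compare Gaussians truncated to $P$ with Gaussians truncated to the ball. The next lemma is proved in Appendix~\ref{app:ball}.

\begin{lemma}\label{lem:ball}
Let $\eta\in\R^d$ with $\|\eta\|\le\sqrt d/10$, and let $\bar\nu_\eta$ be $\N(\eta,I)$ conditioned on $\ball_R$. For large $d$ and all $t\ge0$:
\begin{enumerate}
\item[(i)] $\bar\nu_\eta(\|w\|\le R-t)\le e^{-t\sqrt d/5}$;
\item[(ii)] $\bar\nu_\eta(\ball_{R'})\ge d^{-270}$;
\item[(iii)] there is $c_\eta\in[3/4,1]$ such that $\bar\nu_\eta(\pm(w_i-c_\eta\eta_i)\ge t)\le e^{-t^2/2}$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:all}]
\emph{The instance.} Put
\[
B^2=128\cdot280\log n,\qquad k=\lfloor n/(200B^2)\rfloor,\qquad d=n-k .
\]
We view $\eta\in[-B,B]^k$ as a vector of $\R^d$ by padding it with zeros. Then $\|\eta\|^2\le d/100$. Let $\nu'_\eta$ be $\N(\eta,I)$ conditioned on $\ball_{R'}$. Let $\Lambda$ be the average of $\nu'_{B\sin\phi}$ over uniform $\phi\in[0,2\pi)^k$, and take $P$ from Lemma~\ref{lem:rough}. Define
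\[
D=P\cap\{|v_i|<2B\text{ for }i\le k\},\qquad K=\R^k\times D .
\]
This polytope does not depend on $\kappa$. Given $\kappa$, let $\Pi$ be the winding target with $V=\|w\|^2/2$, $\beta=10$ and $L^2=\kappa/40$. Lemma~\ref{lem:reg} gives its claimed properties.

\emph{Typical points.} Call $u$ \emph{good} if $\nu'_{\eta(u)}(P)\ge1/2$. For uniform angles this fails with probability at most $16d^{-7}$. Since $\kappa\ge C\log^2n$, \eqref{eq:wrap} shows that the joint density of the angles is at most twice the uniform one. So $u$ is good with probability at least $1-32d^{-7}$.

For good $u$, parts (ii) and (iii) of Lemma~\ref{lem:ball} give
\[
\bar\nu_\eta(D)\ge\tfrac12d^{-270}-2ke^{-B^2/2}\ge d^{-271}.
\]
Since $D\subseteq\ball_R$, it follows that $\nu_\eta\le d^{271}\bar\nu_\eta$. If $\eta_i\ge B/2$, then $c_\eta\eta_i\ge3B/8$, and so $\bar\nu_\eta(v_i<B/4)\le e^{-B^2/128}\le d^{-280}$. The case $\eta_i\le-B/2$ is symmetric. Using also part (i), we obtain for every $i\le k$
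\begin{equation}\label{eq:typical}
\Pi(\cO_i)\le33d^{-7},\qquad\Pi\Bigl(R-\|w\|>\frac{1400\log d}{\sqrt d}\Bigr)\le33d^{-7}.
\end{equation}

\emph{A slow coordinate.} Let $G$ be as in the theorem, and let $Q(x)$ be the $w$ block of $G(x)^{-1}$. The projection of $E(x,G(x),1)$ onto the $w$ coordinates is $w+Q(x)^{1/2}\ball_1$, and it lies in $P$. By~\eqref{eq:trace} and~\eqref{eq:typical},
\[
\E_\Pi\Tr Q\le2d\,\E_\Pi(R-\|w\|)^2\le C\log^2n .
\]
Hence some $i\le k$ satisfies
\[
\E_\Pi\Sigma_{v_iv_i}\le\frac{r^2}n\cdot\frac{C\log^2n}k\le\frac{Cr^2\log^3n}{n^2}.
\]
Because $G\succeq\beta I$, we can apply Lemma~\ref{lem:slow} to this index with $s^2=r^2/(\beta n)\le1$. By~\eqref{eq:typical}, the term $s^2(\Pi(\cO_i)+e^{-B^2/16})$ is at most $Cr^2n^{-8}$. The lemma gives $\Tmix(1/4;\mu_0)\ge cL^2n^2/(r^2\log^3n)$.
\end{proof}

\section{Discussions}\label{sec:disc}

For $m\ge4n$, Corollary~\ref{cor} identifies, up to logarithms, how far the additive bound of~\cite{JC} extends beyond logconcavity. We have not determined the optimally tuned mixing time for $m<4n$, and we have not tried to remove the logarithms.

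Theorem~\ref{th:all} has two restrictions. It uses exponentially many facets, and its bound decays as $r^{-2}$, so it gives no separation when the proposals are far larger than the inscribed ellipsoids. Theorem~\ref{th:lower} has neither restriction in parts (a) and (b), but it covers only specific weights. It remains open whether some Gaussian proposal achieves $\widetilde O(\kappa n)+\mathrm{poly}(m,n)$ steps on all regular targets.

Our examples are cylinders, on which the Hilbert distance vanishes along the axis. Some elongation is unavoidable. If $K$ lies in a ball of radius $R$, then $\dH_K(x,y)\ge2\|x-y\|/R$, so $\Iso(\theta,0)$ already implies $\Iso(\theta,2\theta/R)$. It would be interesting to find the sharp mixing time of doubly isoperimetric targets as a function of $R$ as well.

\appendix

\section{Bounding the Acceptance Probability}\label{app:rej}

\begin{proof}[Proof of Lemma~\ref{lem:rej}]
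Let $\Gamma(x,z)=\pi(x)p_x(z)$, set to zero for $x\notin K$, and let $\Gamma^*(x,z)=\Gamma(z,x)$. Both are probability densities on $\R^n\times\R^n$. The probability of moving is at most
\[
\int\min\{\Gamma,\Gamma^*\}\le\int\sqrt{\Gamma\Gamma^*}.
\]
The last integral is a product over the blocks, and each factor $b_j$ is at most $1$.

Fix a one-dimensional block, and use the same notation for it. The function $\chi(x,z)=z^2-x^2$ is antisymmetric, so Cauchy--Schwarz gives
\[
2\E_\Gamma\chi=\int\chi\,(\sqrt\Gamma-\sqrt{\Gamma^*})(\sqrt\Gamma+\sqrt{\Gamma^*})\le\sqrt{2(1-b_j)}\cdot2\sqrt{\E_\Gamma\chi^2}.
\]
For a centered Gaussian step, $\E_\Gamma\chi=\E\sigma_j^2$ and $\E_\Gamma\chi^2=4\E[x_j^2\sigma_j^2]+3\E\sigma_j^4$. The lemma follows from $b_j\le e^{-(1-b_j)}$.
\end{proof}

\section{A Gaussian Conditioned on a Ball}\label{app:ball}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
(i) The density of $\|w\|$ on $(0,R)$ is proportional to $t^{d-1}e^{-t^2/2}\,\E\cosh(t\langle\eta,a\rangle)$, where $a$ is uniform on the unit sphere. The last factor is nondecreasing in $t$. So the logarithmic derivative of the density is at least $(d-1)/R-R\ge\sqrt d/5$, which gives the tail bound.

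(ii) Put $\varsigma=R'/R$. For $w\in\ball_R$, the ratio of the $\N(\eta,I)$ densities at $\varsigma w$ and at $w$ is at least $e^{-(1-\varsigma)\|\eta\|R}\ge e^{-(1-\varsigma)d}$. A change of variables gives
\[
\bar\nu_\eta(\ball_{R'})\ge\varsigma^de^{-(1-\varsigma)d}\ge e^{-3(1-\varsigma)d}=d^{-270}.
\]

(iii) The measure $\bar\nu_\eta$ is $1$-strongly logconcave, so each coordinate has the stated tails about its mean. By symmetry the mean is $c_\eta\eta$ for some scalar $c_\eta$, and we may assume $\eta\ne0$.

Given $\|w\|=t$, the cosine $\xi$ of the angle between $w$ and $\eta$ has density proportional to $(1-\xi^2)^{(d-3)/2}e^{t\|\eta\|\xi}$. Integration by parts gives
\[
\E[\xi\mid t]=\frac{t\|\eta\|}{d-1}\bigl(1-\E[\xi^2\mid t]\bigr).
\]
In particular $0\le\E[\xi\mid t]\le0.1$. The conditional density is $(d-3)$-strongly logconcave, so $\E[\xi^2\mid t]\le0.01+1/(d-3)\le0.02$. By (i), $0.79d\le\E t^2\le0.8d$ for large $d$. Therefore
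\[
c_\eta=\frac{\E[t\xi]}{\|\eta\|}=\frac{\E[t^2(1-\xi^2)]}{d-1}\in[3/4,1].\qedhere
\]
\end{proof}

\end{document}
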